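\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\W{\mathbb{W}}
\def\P{\mathbb{P}}
\def\bP{{\bf P}}
\def\bE{{\bf E}}
\def\cG{{\cal G}}
\def\cN{{\cal N}}
\def\Tr{{\rm Tr}\,}
\def\law{\stackrel{\rm (law)}{=}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\qed}{\hbox{\rule[-2pt]{3pt}{6pt}}}
\newcommand{\pf}[1]{\medskip\noindent{\it #1}\quad}

\begin{document}

\title{\bf Uniqueness Threshold for Infinite\\
Noncolliding Brownian Motion with Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider infinite systems of noncolliding Brownian motions, indexed by $\N_0$ or $\Z$ and defined by the Brownian Gibbs property. The initial points $x_j$ are nondecreasing, and the drift coefficients $\nu_j$ are strictly increasing with $\sum_j 1/(1+|\nu_j|)<\infty$. Such a system exists for every $x$. We prove that it is unique in law if and only if $\sum_j 1/(1+x_j^2)$ diverges at each infinite end of the index set. The reciprocal time relation, which exchanges initial points and drifts, holds for all systems with the given data exactly in this case. In particular, the infinite Dyson model started from such a $\nu$ is characterized by its initial configuration, zero drift and the Gibbs property. For the self-dual data $x=\nu$ there is a system which is not invariant under time inversion.
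\end{abstract}

\section{Introduction}

Let $\W_N=\{x\in\R^N: x_1<\dots<x_N\}$ and $x,\nu\in\W_N$. Biane, Bougerol and O'Connell \cite{BBO} showed that $N$ independent Brownian motions with initial points $x_j$ and drifts $\nu_j$ never collide with probability
\begin{equation}
\cN(x,\nu)=e^{-\nu\cdot x}\det[e^{\nu_jx_k}].
\label{surv}
\end{equation}
Conditioning on this event gives the {\it noncolliding Brownian motion with drift}. Its transition density is
\begin{equation}
e^{-t|\nu|^2/2}\,\frac{\det[e^{\nu_jy_k}]}{\det[e^{\nu_jx_k}]}\,
\det\Big[\frac{e^{-(y_j-x_k)^2/2t}}{\sqrt{2\pi t}}\Big].
\label{trans}
\end{equation}
The definition extends by continuity to coinciding coordinates, and $\nu=0$ gives the Dyson model.

Extending a fixed-time identity of Jones and O'Connell \cite{JO}, Katori \cite{K} proved the {\it reciprocal time relation}
\begin{equation}
\big(X(t)/t\big)_{t>0}\ \law\ \big(Y(1/t)\big)_{t>0}.
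\label{recip}
\end{equation}
Here $X$ starts from the origin with drift $\nu$, and $Y$ starts from $\nu$ without drift. Combining (\ref{recip}) with \cite{KT}, he obtained processes with infinitely many particles starting from the origin as limits of finite ones. Remark 3 of \cite{K} proposes a duality in which a general initial configuration and the drift are exchanged, and points out a self-dual process.

For finite $N$ the duality is a consequence of uniqueness. The process is determined by its initial points, its asymptotic slopes, and the fact that locally it consists of Brownian bridges conditioned not to collide. Time inversion preserves the last property, the {\it Brownian Gibbs property} of Corwin and Hammond \cite{CH}, and exchanges the first two. We ask how far the initial points can be moved away from the origin before uniqueness fails for $N=\infty$.

The closest earlier results are the following. Assiotis and Li \cite{AL} extended \cite{KT} to essentially optimal conditions for the convergence of finite Dyson models. Their limits depend on two extra parameters, which produce a common drift and a finite time horizon. For equally spaced drifts, Mirsajjadi \cite{M}, building on joint work with Assiotis, describes Gibbsian limit processes whose laws depend on a parameter not determined by the initial particle positions. These works study limits of finite systems rather than all Gibbsian processes with given data. Uniqueness for the infinite-dimensional Dyson equation is known within prescribed classes of solutions \cite{T,OT,AL}. Among Gibbsian line ensembles, Dimitrov and Matetski \cite{DM} showed that the law of the extreme curve determines the ensemble. Aggarwal and Huang \cite{AH} characterized the Airy line ensemble, up to an affine shift, by the parabolic shape of that curve.

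In the present paper we answer the question for strictly increasing drifts with $\sum_j1/(1+|\nu_j|)<\infty$. For a system with a lowest particle, this summability is exactly the condition under which the process from the origin exists (Remark 1). We prove that uniqueness holds if and only if $\sum_j1/(1+x_j^2)$ {\it diverges} at each infinite end (Theorem \ref{main}). Thus dense initial configurations determine the process and sparse ones do not. No regularity of the sequences is required. Neither local finiteness, nor the Markov property, nor any bound uniform in the label is assumed of the process. Drifts whose reciprocals are only conditionally summable, such as $\nu=\Z$, are not covered.

The exponent 2 arises as follows. Suppose that $N$ particles start below height $v$. They cannot be compressed at a later time without squeezing the lowest gap among them. Using this, we extend a lower bound on the high particles by an amount of order $N/v^2$ in reciprocal time. Summed over geometric scales $v$, these gains reach $t=0$ when $\sum 1/(1+x_j^2)=\infty$. As in \cite{CH,AH}, each step is a monotone comparison with a finite system. Conversely, when the series converges, we press the $N$-th particle down at time $1/2$. A convexity estimate shows that the low particles still feel this as $N\to\infty$, without losing their initial points.

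Section 2 contains the definitions and results, and Section 3 the proofs. Some finite-particle computations and an elementary lemma on the drifts are deferred to Appendices A and B.

\section{Preliminaries and Main Results}

Let $I\subset\Z$ be an interval, and let $x=(x_j)_{j\in I}$ and $\nu=(\nu_j)_{j\in I}$ be nondecreasing real sequences. We write $\cG(x,\nu)$ for the set of laws of continuous processes $X=(X_j(t))_{j\in I,\,t\ge0}$ with the following properties.
\begin{itemize}
\item[(G1)] Almost surely $X_j(t)<X_{j+1}(t)$ for all $t>0$ and $j,j+1\in I$.
\item[(G2)] Almost surely $X_j(0)=x_j$ and $\lim_{t\to\infty}X_j(t)/t=\nu_j$ for each $j$.
\item[(G3)] Let $J\subset I$ be a finite interval and $0<a<b<\infty$. Given $X$ outside $J\times(a,b)$, the paths $(X_j)_{j\in J}$ on $[a,b]$ are independent Brownian bridges conditioned to avoid each other and the neighboring paths.
\end{itemize}
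We also write $X\in\cG(x,\nu)$ for a process with such a law. The set $\cG(x,\nu)$ is convex. The time inversion
\[
X^*_j(t)=tX_j(1/t),\qquad X_j^*(0)=\nu_j,
\]
maps Brownian bridges to Brownian bridges, and so is a bijection from $\cG(x,\nu)$ onto $\cG(\nu,x)$. Paths are given the norm $\sup_t|X_j(t)|/(1+t)$, and systems of paths the product topology. For a finite interval $J\subset I$, let $\P^x_{\nu,J}$ be the law of the process (\ref{trans}) with data $(x_j,\nu_j)_{j\in J}$.

From now on $I=\N_0=\{0,1,\dots\}$ or $I=\Z$. Our assumption on the drift is
\begin{equation}
\nu_j<\nu_{j+1}\ \ (j\in I),\qquad \sum_{j\in I}\frac1{1+|\nu_j|}<\infty .
\label{A}
\end{equation}
The condition on the initial configuration is
\begin{equation}
\sum_{j>0}\frac1{1+x_j^2}=\infty
\quad\mbox{and, if $I=\Z$, also}\quad
\sum_{j<0}\frac1{1+x_j^2}=\infty .
\label{D}
\end{equation}

\begin{thm}\label{main}
Assume (\ref{A}), and let $x$ be any nondecreasing sequence.

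\noindent{\rm (i)} As $J\uparrow I$, $\P^x_{\nu,J}$ converges weakly to a law $\P^x_\nu\in\cG(x,\nu)$.

\noindent{\rm (ii)} If (\ref{D}) holds, then $\cG(x,\nu)=\{\P^x_\nu\}$.

\noindent{\rm (iii)} If (\ref{D}) fails, then $\cG(x,\nu)$ is infinite.
\end{thm}

For example, let $I=\N_0$. For $x_j=j^\alpha$ with $\alpha>0$, uniqueness holds if and only if $\alpha\le1/2$. For $x_j=\sqrt j\,\log^\kappa(j+2)$ with $\kappa\ge0$, it holds if and only if $\kappa\le1/2$. For $x=0$, the finite systems in (i) are those used in \cite{K} to define the infinite process.

\begin{cor}\label{dyson}
Assume (\ref{A}). The infinite Dyson model started from $\nu$, that is, the limit of the finite Dyson models started from $(\nu_j)_{j\in J}$, is the only process $Y$ satisfying (G1), (G3), $Y_j(0)=\nu_j$ and $Y_j(t)=o(t)$ as $t\to\infty$ for each $j$.
\end{cor}

\begin{cor}\label{dual}
Assume (\ref{A}).

\noindent{\rm (i)} The relation (\ref{recip}) holds for all $X\in\cG(x,\nu)$ and $Y\in\cG(\nu,x)$ if and only if (\ref{D}) holds.

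\noindent{\rm (ii)} There is $X\in\cG(\nu,\nu)$ such that $X^*$ and $X$ have different laws.
\end{cor}

\noindent{\bf Remark 1}\quad
Let $I=\N_0$. If $x$ is bounded and $\sum_j1/(1+|\nu_j|)=\infty$, then $\cG(x,\nu)$ is empty. If $\sum_j1/(1+|x_j|)=\infty$, then every $X\in\cG(x,\nu)$ is almost surely locally finite at each fixed $t>0$. Hence for $x_j=j$, $\nu_j=j^2$, uniqueness fails among processes with locally finite configurations at fixed times. Both assertions are proved at the end of Section 3.

\section{Proofs of Theorems}

\subsection{Finite systems and comparison}

Let $W(t)$ be the $n\times n$ Hermitian Brownian motion with density proportional to $e^{-\Tr W^2/2t}$, and let $\|\cdot\|$ be the operator norm. The following standard facts are verified in Appendix A.

\begin{lem}\label{matrix}
Let $|J|=n$. Then $\P^x_{\nu,J}$ is the law of the ordered eigenvalues $Z(t)$ of
\[
{\rm diag}(x)+t\,U{\rm diag}(\nu)U^*+W(t),
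\]
where $U$ is a random unitary matrix independent of $W$. This law satisfies (G1)--(G3), depends continuously on $(x,\nu)$, and
\begin{equation}
\min_J x+t\min_J\nu-\|W(t)\|\le Z_j(t)\le \max_J x+t\max_J\nu+\|W(t)\| .
\label{weyl}
\end{equation}
Moreover,
\begin{align}
\bP(\|W(t)\|\ge A+Bt\mbox{ for some }t\ge0)&\le e^{6n-AB/2}\qquad(A,B>0),\label{W1}\\
\bP(\lambda_{\min}(W(t))\ge-\sqrt{nt})&\le e^{-n/4}\qquad(t>0,\ n\mbox{ large}).\label{W2}
\end{align}
\end{lem}

We use the monotone coupling of \cite[Lemmas 2.6 and 2.7]{CH}, in the form with two boundaries given in \cite[Section 4]{AH}.
\begin{itemize}
\item[(M)] The law of finitely many Brownian bridges, conditioned to avoid each other and to stay between a floor $f$ and a ceiling $g$, is stochastically increasing in the endpoints, in $f$ and in $g$.
\end{itemize}
Floors and ceilings will be continuous or identically infinite. Coinciding endpoints are understood by continuity.

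A {\it $J$-system} with data $(x,\nu,f,g)$ is a process indexed by a finite interval $J$ which satisfies (G1)--(G3), with deterministic $f$ and $g$ as its lower and upper neighbors. Let $X\in\cG(x,\nu)$ and $s\ge0$. Given the paths outside $J$ and the past up to time $s$, the process $X_J(s+\cdot)$ is almost surely a $J$-system with initial points $X_J(s)$.

\begin{lem}\label{comp}
If the data of a $J$-system $Z$ are pointwise at most those of a $J$-system $Z'$, then $Z$ is stochastically dominated by $Z'$.
\end{lem}

\pf{Proof}
Take $Z,Z'$ independent and $\varepsilon>0$. The $J$-system $Z'(t)+\varepsilon(1+t)$ exceeds $Z$ at times $a$ and $b$ with probability tending to one as $a\to0$ and $b\to\infty$. On this event (M) applies on $[a,b]$. Letting $a\to0$, $b\to\infty$ and then $\varepsilon\to0$ orders all finite-dimensional distributions, and hence the laws of the continuous paths. \qed

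\medskip
In particular a finite system is determined by its data. Discarding the particles above a given one raises the remaining particles, and discarding those below lowers them. We shall often use the following consequence. Let $Z'$ be a $J$-system whose ceiling is at least $g$. Let $Z$ be a system (\ref{trans}) whose initial points and drifts are at most those of $Z'$. Comparison with $Z$ conditioned to stay below $g$ gives
\begin{equation}
\bE\,\Phi(Z')\ge\bE[\Phi(Z);\ Z\mbox{ stays below }g]
\label{low}
\end{equation}
for every increasing measurable $\Phi$ with values in $[0,1]$.

Throughout, $\beta$ denotes a standard Brownian motion independent of everything else, and $E_j$ are independent exponential variables of mean one.

\begin{lem}\label{test}
Let $Z\sim\P^x_{\nu,J}$, $k\in J$ and $B<\nu_k<B'$. The nonnegative variables
\[
\zeta_k(B)=\sup_{t\ge0}\{x_k+Bt+\beta(t)-Z_k(t)\},\quad
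\zeta'_k(B')=\sup_{t\ge0}\{Z_k(t)-x_k-B't-\beta(t)\}
\]
are stochastically dominated by
\[
\sum_{j\in J,\,j\ge k}\frac{E_j}{\nu_j-B}
\qquad\mbox{and}\qquad
\sum_{j\in J,\,j\le k}\frac{E_j}{B'-\nu_j},
\]
respectively. If $k=\min J$ and $x$ is constant, the first domination is an equality in law.
\end{lem}

\pf{Proof}
The equality is computed in Appendix A. In general, discard the particles below $k$ and lower the other initial points to $x_k$. The second bound follows by reflection. \qed

\medskip
These suprema are continuous functionals of a path with asymptotic slope $\nu_k$, so the bounds pass to weak limits.

Assume (\ref{A}) from now on. Then $\nu_k/k\to\infty$ as $k\to\infty$. Appendix B shows that
\begin{equation}
\delta(B):=\sum_{j\in I}\frac1{|\nu_j-B|}
\quad\mbox{satisfies}\quad
\liminf_{B\to+\infty}\delta(B)=\liminf_{B\to-\infty}\delta(B)=0 .
\label{cut}
\end{equation}

\subsection{Dilute systems and existence}

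We call $X$ {\it dilute above} if, for every $s>0$,
\begin{equation}
\limsup_{k\to\infty}\ \inf_{t\ge s}\frac{X_k(t)}{kt}=\infty\quad\mbox{almost surely}.
\label{dil}
\end{equation}
For this it suffices that the infimum tend to infinity in probability along a subsequence. We call $X$ {\it dilute} if it is dilute above and, when $I=\Z$, so is its reflection $(-X_{-j})_j$.

\begin{prop}\label{one}
$\cG(x,\nu)$ has at most one dilute element.
\end{prop}

\pf{Proof}
Let $X$ be dilute. We first show that, for $n\in I$, $B<\nu_{n+1}$ and $\varepsilon>0$,
\begin{equation}
\bP\big(X_{n+1}(t)\ge x_{n+1}-\varepsilon+Bt+\beta(t)\ \ \forall t\ge0\big)
\ge1-\frac1\varepsilon\sum_{j>n}\frac1{\nu_j-B}.
\label{sep}
\end{equation}
Fix $s,K>0$ and large integers $k_0<M$. Let $\kappa$ be the largest $k\in[k_0,M]$ such that $X_k(t)\ge Kkt$ for all $t\ge s$. It exists with probability tending to one as $M\to\infty$. The event $\{\kappa=k\}$ depends only on the paths with labels at least $k$.

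On this event put $J=\{n+1,\dots,k-1\}$, and condition on the other paths and on the past up to time $s$. Apply (\ref{low}) with $g(t)=Kk(s+t)$, and with $Z$ started from the single point $y=X_{n+1}(s)$ with drifts $\nu_j\wedge(Kk/2)$. If $y\le Kks/2$, then by (\ref{weyl}) and (\ref{W1}), $Z$ hits $g$ with probability at most $\exp(6|J|-K^2k^2s/8)$. Also
\[
\sum_{j\in J}\frac1{\nu_j\wedge(Kk/2)-B}\le\sum_{j>n}\frac1{\nu_j-B}+\frac{|J|}{Kk/2-B}.
\]
Use Lemma \ref{test} and Markov's inequality, and let $M$, $k_0$ and $K$ tend to infinity in this order. We obtain (\ref{sep}) with $X_{n+1}(s+t)$ and $X_{n+1}(s)$ in place of $X_{n+1}(t)$ and $x_{n+1}$. Letting $s\downarrow0$, continuity of paths and the reverse Fatou lemma give (\ref{sep}).

Now let $\nu_n<B<\nu_{n+1}$, $J=\{p,\dots,n\}$, and let $Z\sim\P^x_{\nu,J}$ be independent of $X$ and $\beta$. Put $g(t)=x_{n+1}-\varepsilon+Bt+\beta(t)$. If $\zeta'_n(B)<\varepsilon$, then $Z-2\varepsilon$ stays below $g$. Let $\Phi$ be an increasing, Lipschitz, $[0,1]$-valued function of finitely many values $X_j(t)$ with $j\in J$. Condition on $\beta$ and on the paths of $X$ outside $J$, and apply (\ref{low}) on the event in (\ref{sep}). With Lemma \ref{test} this gives
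\[
\bE\,\Phi(X)\ge\bE\,\Phi(Z-2\varepsilon)-\delta(B)/\varepsilon .
\]
If $I=\N_0$, take $p=0$; then $\bE\,\Phi(X)\le\bE\,\Phi(Z)$ by Lemma \ref{comp}. If $I=\Z$ and $\nu_{p-1}<B_-<\nu_p$, reflection gives
\[
\bE\,\Phi(X)\le\bE\,\Phi(Z+2\varepsilon)+\delta(B_-)/\varepsilon .
\]
Let $B\to\infty$ and $B_-\to-\infty$ along sequences provided by (\ref{cut}), and then let $\varepsilon\to0$. We find that $\bE\,\Phi(X)$ is the limit of $\bE\,\Phi(Z)$ along a sequence of intervals $J$ which depends only on $\nu$. These expectations determine the law of $X$. \qed

\begin{lem}\label{limit}
Let $J_N\uparrow I$. Let $Z^N$ have the law $\P^x_{\nu,J_N}$ conditioned on its top particle being below $h_N\in\R\cup\{\infty\}$ at time $1/2$, where $h_N=\infty$ if $I=\Z$. Put $m^N_j(t)=\bE Z^N_j(t)$. Suppose that for each $j$ the functions $m_j^N(t)/(1+t)$ are equicontinuous on $[0,\infty]$. Then $(Z^N)$ is tight, and every limit point belongs to $\cG(x,\nu)$.
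\end{lem}

\pf{Proof}
The Brascamp--Lieb inequality \cite[Theorem 5.1]{BL} states that reweighting a Gaussian law by a log-concave function does not increase the centered absolute moments of order at least one of any linear functional. For distinct initial points, $Z^N$ is Gaussian conditioned on a convex set. Imposing the constraints at finitely many times and passing to the limit, we get for $\bar Z=Z_j^N-m_j^N$
\begin{equation}
\bE\bar Z(t)^2\le t,\qquad \bE(\bar Z(t)-\bar Z(s))^4\le3(t-s)^2 .
\label{BL}
\end{equation}
The same bounds hold for $t\bar Z(1/t)$. They extend to coinciding initial points by Lemma \ref{matrix}. Kolmogorov's criterion and the hypothesis give tightness, and every limit point satisfies (G2).

To prove (G1), fix $0<a<b$. If $I=\N_0$, put $p=0$ and let $\Gamma$ be the sure event. If $I=\Z$, choose $B$ with $\delta(B)\le1/2$, and $p$ with $\nu_{p-1}<B<\nu_p$. Then
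\[
Z^N_p(t)-Z^N_{p-1}(t)\ge2t-\zeta_p(B+1)-\zeta'_{p-1}(B-1).
\]
By Lemma \ref{test}, the event $\Gamma=\{Z^N_p-Z^N_{p-1}>a\mbox{ on }[a,b]\}$ has probability at least $1-2\delta(B)/a$.

Fix $n\ge p$ and let $\varphi$ be the tent function of height one on $[a,b]$. Lower $Z^N_j$ by $(n+1-j)r\varphi$ for $p\le j\le n$. For small $r>0$ this preserves the ordering on $\Gamma$, and afterwards the gaps above these particles are at least $r\varphi$. By (G3) and the Cameron--Martin formula,
\[
\bP(Z^N_{j+1}-Z^N_j\ge r\varphi\mbox{ on }[a,b],\ p\le j\le n)\ge\bE[e^{r\Lambda_N-cr^2};\Gamma].
\]
Here $c$ does not depend on $N$, and $\Lambda_N$ is a fixed linear combination of the values of $Z^N_p,\dots,Z^N_n$ at $a$, $(a+b)/2$ and $b$. Thus $(\Lambda_N)$ is tight. The event on the left is closed. Let $N\to\infty$, then $r\to0$, and then, if $I=\Z$, $B\to-\infty$ with $\delta(B)\to0$. This proves strict ordering on $(a,b)$ in the limit.

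Finally, the law of the conditioned bridges in (G3) depends continuously on strictly ordered boundary data. Hence (G3) passes to the limit. \qed

\pf{Proof of Theorem \ref{main} (i)}
Take $h_N=\infty$. The Markov property and Lemma \ref{test} give, for $s<t$ and $B<\nu_k<B'$,
\begin{equation}
B(t-s)-\sum_{j\ge k}\frac1{\nu_j-B}\le m^N_k(t)-m^N_k(s)\le B'(t-s)+\sum_{j\le k}\frac1{B'-\nu_j}.
\label{incr}
\end{equation}
The sums tend to zero as $B\to-\infty$ and $B'\to\infty$, which gives equicontinuity on $[0,\infty)$. Taking $s=0$ and $B,B'$ close to $\nu_k$ gives equicontinuity at $\infty$. So Lemma \ref{limit} applies.

Let $X$ be a limit point. By Lemma \ref{test}, with probability tending to one as $k\to\infty$,
\begin{equation}
X_k(t)\ge x_k+\nu_kt/2+\beta(t)-1\quad\mbox{for all }t\ge0 .
\label{far}
\end{equation}
Since $\nu_k/k\to\infty$, $X$ is dilute above, and by reflection it is dilute. By Proposition \ref{one} all limit points coincide. \qed

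\medskip
Thus $\P^x_\nu$ is the unique dilute element of $\cG(x,\nu)$.

\subsection{Uniqueness}

Let $X\in\cG(x,\nu)$ be arbitrary and put $Y=X^*$. Then $Y$ starts from $\nu$ and has drift $x$. For $\theta,L>0$ define
\[
\Gamma_L=\{|Y_0(t)|\le L(1+t)\ \ \forall t\ge0\}\cap\{Y_1-Y_0>1/L\mbox{ on }[0,\theta+2]\}.
\]
Since $\nu_0<\nu_1$, we have $\bP(\Gamma_L)\to1$ as $L\to\infty$.

\begin{lem}\label{apriori}
If $v$ is large enough, depending on $\theta$ and $L$, and if $x_N<v$ and $v^{3/2}\le N\le v^2/128$, then
\[
\bP\Big(\Gamma_L,\ \min_{[0,\theta]}Y_N<\frac N{8v}\Big)\le e^{-v/(160L)} .
\]
\end{lem}

\pf{Proof}
Put $H=N/(8v)$ and $A=32N/v$. Then $A\le v/4$, and $H\to\infty$ as $v\to\infty$. Let $\varphi$ be continuous with values in $[0,1]$, equal to one on $[0,\theta+1]$ and to zero on $[\theta+2,\infty)$.

Take a finite grid in $(0,\theta]$, and let $\sigma$ be the first grid time at which $Y_N<H$. Fix a grid time $s$ and $b>\theta+2$. Condition on $Y$ outside $\{1,\dots,N\}\times(s,b)$, and suppose that
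\begin{equation}
\sigma=s,\qquad Y_N(b)\le H+v(b-s),\qquad |Y_0(t)|\le L(1+t)\ \ \forall t .
\label{cond}
\end{equation}
This event is determined by the conditioning. Let $G(r)$ be the probability that $N$ independent bridges on $[s,b]$ with the given endpoints avoid each other, stay below $Y_{N+1}$ and stay above $Y_0+r\varphi$. The constraints are jointly convex in $r$ and the paths. Since marginals of log-concave functions are log-concave \cite{P}, $G$ is log-concave.

Let $V(s+u)=H+vu+\lambda_{\min}(W^{\rm br}(u))$, where
\[
W^{\rm br}(u)=(1-u/\ell)\,W\Big(\frac u{1-u/\ell}\Big),\qquad \ell=b-s,
\]
is the $N\times N$ Hermitian Brownian bridge. Then $V$ is the lowest of $N$ noncolliding bridges from $H$ to $H+v\ell$. Raising the endpoints and removing the ceiling, we get from (M)
\[
\frac{G(0)}{G(-A)}\le\frac{\bP(V>Y_0\mbox{ on }[s,b])}{\bP(V>Y_0-A\varphi\mbox{ on }[s,b])},
\]
where $Y_0$ is held fixed.

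For the numerator take $u=N/(4v^2)\le1/512$. By (\ref{W2}), except with probability $e^{-N/4}$,
\[
V(s+u)\le\frac{3N}{8v}-\frac N{2v}\sqrt{1-u/\ell}\le-\frac N{10v}<-L(\theta+2)\le Y_0(s+u).
\]
For the denominator use (\ref{W1}) with $B=v/2$. With probability at least $1-e^{-2N}$ we have $V(s+u)\ge H+vu/2-A$ for all $u\in[0,\ell]$. For $u\le1$ this exceeds $Y_0(s+u)-A$, and $\varphi(s+u)=1$. For $u\ge1$ it is at least $H+vu/4>Y_0(s+u)$.

Hence $G(0)/G(-A)\le2e^{-N/4}\le e^{-N/5}$. By log-concavity,
\[
\frac{G(1/L)}{G(0)}\le\Big(\frac{G(0)}{G(-A)}\Big)^{1/(LA)}\le e^{-v/(160L)} .
\]
The left side bounds the conditional probability of $\Gamma_L$. Since $x_N<v$, the second condition in (\ref{cond}) holds almost surely for all large $b$. Let $b\to\infty$, sum over $s$, and refine the grid. \qed

\pf{Proof of Theorem \ref{main} (ii)}
By Proposition \ref{one} and reflection, it suffices to show that $\sum_{j>0}1/(1+x_j^2)=\infty$ implies (\ref{dil}). Fix $s_0>0$, and put $T_0=2/s_0$ and $\theta=T_0+1$.

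{\it Step 1: the scales.} For large $m$ let
\[
v_m=8^m,\qquad w_m=2^{15}v_m,\qquad n_m=\min\big(\#\{j\ge1:x_j<v_m\},\ v_m^2/128\big).
\]
The divergence assumption gives $\sum_mn_m/v_m^2=\infty$. This is clear if the second term in the minimum is the smaller one infinitely often, and otherwise it follows by exchanging the sums over $j$ and $m$.

Call $m$ {\it active} if $n_m\ge v_m^{3/2}$. The other scales contribute a finite amount to the series. Put $N_m=n_m$ for active $m$, and $N_m=v_m$ otherwise. Define
\[
H_m=\frac{N_m}{8v_m},\qquad \gamma_m=\frac{H_m}{4w_m}=\frac{N_m}{2^{20}v_m^2},\qquad
k_m=\min\{k\ge0:\nu_k\ge\theta w_m\}.
\]
Then $\sum_m\gamma_m=\infty$, $k_m\to\infty$ and $k_m=o(v_m)$. For large $m$ we have $\gamma_m\le1/4$ and $k_{m+1}<N_m$.

Let $\Omega_m$ be the event that, for all $t\ge1/\theta$,
\begin{equation}
X_{k_m}(t)\ge0\qquad\mbox{and}\qquad X_{N_i}(t)\ge H_it\quad\mbox{for all }i\ge m .
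\label{omega}
\end{equation}
Recall that $X_N(t)=tY_N(1/t)$. By Lemma \ref{apriori} and the Borel--Cantelli lemma, almost surely the second inequality holds for all large active $i$. In particular some particle stays above $t/8$ on $[1/\theta,\infty)$. By the ordering, this gives the second inequality for all large inactive $i$, and the first for all large $m$. Thus $\bP(\Omega_m)\to1$.

{\it Step 2: one scale.} For $T\ge0$ let $S(i,T)$ be the event
\[
X_{k_{i+1}}(t)\ge w_i(Tt-1)\quad\mbox{for all }t\mbox{ with }Tt\ge1 .
\]
Note that $S(i,0)$ is the sure event. We claim that, for large $m$, $i\ge m$ and $T+2\gamma_i\le\theta$,
\begin{equation}
\bP\big(\Omega_m\cap S(i,T)\setminus S(i-1,T+\gamma_i)\big)\le e^{-v_i}.
\label{step}
\end{equation}
Drop the index $i$ from $w,H,N,\gamma$. Put $T'=T+2\gamma$ and $s=1/T'\ge1/\theta$. On $\Omega_m\cap S(i,T)$, for $t\ge s$ the path $X_N(t)$ is at least $Ht$ and at least $w(Tt-1)$. Averaging these two bounds, we find that
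\begin{equation}
X_N(t)\ge\frac w2(T't-1)+\frac{Ht}4\quad(t\ge s),\qquad X_{k_i}(s)\ge0 .
\label{ceil}
\end{equation}
Let $J=\{k_i,\dots,N-1\}$. The event (\ref{ceil}) is determined by the paths outside $J$ and the past up to time $s$. On it, apply (\ref{low}) to $X_J(s+u)$, $u\ge0$, with $g(u)=Hs/4+wT'u/2$. Take $Z$ started from $0$ with all drifts equal to $wT'/4\le\nu_{k_i}$.

Put $A=Hs/32$ and $B=wT'/8$, so that $AB=Hw/256=16N$. By (\ref{W1}), $\|W(u)\|<A+Bu$ for all $u$ with probability at least $1-e^{-2N}$. In that case (\ref{weyl}) shows that $Z$ stays below $g$, and that, with $t=s+u$,
\[
Z_{k_i}(u)\ge\frac w8(T't-1)-\frac{Ht}{32}=\frac w8\big((T+\gamma)t-1\big).
\]
Since $w/8=w_{i-1}$ and $N\ge v_i$, this proves (\ref{step}).

{\it Step 3: iteration.} Given a large $m$, let $M$ be minimal with $\gamma_m+\dots+\gamma_M\ge T_0$. Start from $S(M,0)$ and apply (\ref{step}) for $i=M,M-1,\dots,m$. The restriction $T+2\gamma_i\le\theta$ holds throughout. With probability at least $\bP(\Omega_m)-\sum_{i\ge m}e^{-v_i}$ we obtain
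\[
X_{k_m}(t)\ge w_{m-1}(T_0t-1)\ge w_{m-1}t/s_0\quad\mbox{for all }t\ge s_0 .
\]
This probability tends to one and $w_{m-1}/k_m\to\infty$, so (\ref{dil}) holds with $s=s_0$. \qed

\subsection{Non-uniqueness}

\pf{Proof of Theorem \ref{main} (iii)}
By convexity it suffices to find two different elements. In Steps 1--3 we take $I=\N_0$, so that $\sum_j1/(1+x_j^2)<\infty$ and $x_j\to\infty$. Constants $C,C_k$ may change from line to line but do not depend on $N$.

{\it Step 1: choice of the obstacle.} Introduce an extra particle, labeled $*$ and placed below label $0$, with $x_*=x_0-1$ and $\nu_*=\nu_0-1$. The path $x_*+\nu_*t+\beta(t)$ avoids a given system exactly when $\zeta:=\zeta_0(\nu_*)<1$. By Lemma \ref{test}, under every $\P^x_{\nu,\{0,\dots,N\}}$ and under $\P^x_\nu$,
\begin{equation}
\bP(\zeta<1)\ge2r:=\bP\Big(\sum_{j\ge0}\frac{E_j}{\nu_j-\nu_*}<1\Big)>0 .
\label{free}
\end{equation}
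Condition the finite system on $Z_N(1/2)<h$. The probability of $\{\zeta<1\}$ is then continuous in $h$, tends to $0$ as $h\to-\infty$, and has limit at least $2r$ as $h\to\infty$. Choose $h=h_N$ so that it equals $r$, and let $Z^N$ be the conditioned system.

Any limit point of $(Z^N)$ has $\bP(\zeta<1)\le r$, and so differs from $\P^x_\nu$. It remains to verify the hypothesis of Lemma \ref{limit}.

{\it Step 2: the initial velocities.} For strictly increasing $y=(y_*,y_0,\dots,y_N)$, consider independent Brownian motions from $y$ with drifts $(\nu_*,\nu_0,\dots,\nu_N)$. Let $Q(y)$ be the probability that they never collide and that the top one is below $h_N$ at time $1/2$. By (\ref{surv}), (\ref{trans}) and formula (\ref{HC}) of Appendix A,
\begin{equation}
Q(y)=\prod_{j<l}(y_l-y_j)\,e^{-\nu\cdot y-|y|^2}F(y),
\label{Q}
\end{equation}
where $F$ is a positive mixture, over $\eta$, of the functions
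\[
y\mapsto\int\exp\{2\,\Tr({\rm diag}(y)U{\rm diag}(\eta)U^*)\}\,dU .
\]
The mixing weight has Gaussian decay. Hence $\log F$ is smooth, symmetric and convex on $\R^{N+2}$.

Let $R(z)$, $z<x_0$, be the probability that $z+\nu_*t+\beta(t)$ avoids $Z^N$. Dividing (\ref{Q}) by the same probability without the extra particle gives
\[
R(z)=c_N\prod_{l=0}^N(x_l-z)\,e^{-\nu_*z-z^2}F(z,x_0,\dots,x_N),
\]
with $c_N$ independent of $z$. By continuity this also holds when some $x_l$ coincide. Write $\bar x=(x_*,x_0,\dots,x_N)$. We have $R(x_*)=r$ and $R(x_*-1)\le1$, so convexity yields
\[
\partial_*\log F(\bar x)\ge\sum_{l=0}^N\log\Big(1+\frac1{x_l-x_*}\Big)-C
\ge\sum_{l=0}^N\frac1{x_l-x_*}-C .
\]
The last step uses $\sum_l(x_l-x_*)^{-2}<\infty$. Since $\log F$ is symmetric and convex and $x_j>x_*$, we also have $\partial_j\log F(\bar x)\ge\partial_*\log F(\bar x)$ for every $j\ge0$.

Fix $k$ with $x_k<x_{k+1}$, and let $N>k$. Sums over $j\le k$ in this step include $j=*$. The function
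\[
D_k(y)=\sum_{j\le k}\partial_j\log Q(y)
=\sum_{j\le k}\Big(\partial_j\log F(y)-\sum_{l=k+1}^N\frac1{y_l-y_j}-\nu_j-2y_j\Big)
\]
extends continuously to $y=\bar x$. Using square summability once more,
\begin{equation}
D_k(\bar x)\ge-C_k-\sum_{j\le k}\sum_{l>k}\Big(\frac1{x_l-x_j}-\frac1{x_l-x_*}\Big)\ge-C_k .
\label{Dk}
\end{equation}

Let $\bE'_y$ denote expectation conditioned on the event defining $Q(y)$, and let $e$ be the indicator vector of the labels $j\le k$. Fix $t>0$. Lowering these particles by $\varepsilon(1-u/t)_+$ at each time $u$ preserves the event. The Cameron--Martin formula therefore gives
\[
\frac{Q(y-\varepsilon e)}{Q(y)}\ge\bE'_y\exp\Big\{-\frac\varepsilon t\sum_{j\le k}(Z_j(t)-y_j-\nu_jt)-\frac{(k+2)\varepsilon^2}{2t}\Big\}.
\]
Apply Jensen's inequality, let $\varepsilon\to0$, and then let $y\to\bar x$. By (\ref{Dk}),
\begin{equation}
\bE'_{\bar x}\sum_{j\le k}(Z_j(t)-x_j-\nu_jt)\ge tD_k(\bar x)\ge-C_kt .
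\label{vel}
\end{equation}

{\it Step 3: equicontinuity.} Let $j<N$. Discarding the particles above $j$ and using (\ref{weyl}), we see that both $\bE'_{\bar x}Z_j(t)$ and $m^N_j(t)$ are at most $x_j+\nu_jt+C_j\sqrt t$. The first bound also holds for $j=*$. There are arbitrarily large $k$ with $x_k<x_{k+1}$, so (\ref{vel}) gives
\[
\bE'_{\bar x}Z_j(t)\ge x_j-C_j(t+\sqrt t)
\]
for each $j$ and all large $N$. Under $\bE'_{\bar x}$, the law of $(Z_0,\dots,Z_N)$ has density at most $1/r$ with respect to that of $Z^N$. By (\ref{BL}), $|\bE'_{\bar x}Z_j(t)-m^N_j(t)|\le\sqrt t/r$. Therefore
\begin{equation}
|m^N_j(t)-x_j|\le C_j(t+\sqrt t),\qquad t\ge0 .
\label{mean}
\end{equation}
This is equicontinuity at $0$.

For $k<N$ the function $m_0^N+\dots+m_k^N$ is convex. Indeed, removing the ceiling on $[a,b]$ raises these particles by (M). Without a ceiling, their sum is a Brownian bridge, because the conditioning involves only differences. Convexity and (\ref{mean}) give equicontinuity on $(0,\infty)$.

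After time $1/2$ the process $Z^N$ has the transition density (\ref{trans}). So (\ref{incr}) holds with $s=1/2$, which gives equicontinuity at $\infty$. Lemma \ref{limit} now provides a limit point $\widetilde X\in\cG(x,\nu)$ whose law is not $\P^x_\nu$.

{\it Step 4: the case $I=\Z$.} After reflecting and relabeling, we may assume that the series over $j>0$ converges and that $x_{-1}<x_0$. Let $X^+$ be any system with the given data on the labels $j\ge0$. Let $X^-$ be an independent system on the labels $j<0$, given by the reflection of part (i). Put
\[
\rho(X^+)=\bP(X^-_{-1}<X^+_0\mbox{ on }[0,\infty)\mid X^+).
\]
We claim that $\rho>0$. Fix $X^+$. Lemma \ref{test} with $B'=\nu_k/2$ shows that $X^-_k<X_0^+$ on $[0,\infty)$ with probability tending to one as $k\to-\infty$. Since $x_{-1}<x_0$ and $\nu_{-1}<\nu_0$, we have $X^-_{-1}<X^+_0$ outside $(a,b)$ with probability tending to one as $a\to0$ and $b\to\infty$. When both events occur, resampling $X^-_{k+1},\dots,X^-_{-1}$ on $[a,b]$ puts them below $X_0^+$ with positive probability. This proves the claim.

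The pair $(X^-,X^+)$ conditioned on $X^-_{-1}<X_0^+$ satisfies (G1)--(G3). Its upper half has the law of $X^+$ reweighted by the fixed positive function $\rho$. Hence different laws of $X^+$ give different elements of $\cG(x,\nu)$, and Steps 1--3 supply two such laws. \qed

\pf{Proof of Corollary \ref{dyson}}
The sequence $x=0$ satisfies (\ref{D}), so $\cG(0,\nu)$ and its image $\cG(\nu,0)$ have one element each. Time inversion is continuous, and by (\ref{recip}) it maps $\P^0_{\nu,J}$ to the finite Dyson model started from $(\nu_j)_{j\in J}$. Theorem \ref{main} (i) identifies the limit. \qed

\pf{Proof of Corollary \ref{dual}}
The relation (\ref{recip}) says that $X^*\law Y$, so (i) follows from Theorem \ref{main}.

For (ii), note that $x=\nu$ violates (\ref{D}). Let $X$ be $\widetilde X$ if $I=\N_0$, and the system of Step 4 with $X^+=\widetilde X$ if $I=\Z$. Its law is not $\P^\nu_\nu$. For $I=\Z$ this is because Step 4 with a dilute $X^+$ gives a dilute system, which is $\P^\nu_\nu$. For $I=\Z$, the reflection of $X$ is also dilute above.

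Lemma \ref{test} applies to $Z^N$ after time $1/2$. As in (\ref{far}), it follows that $\inf_{t\ge1}X_k(t)/(kt)\to\infty$ in probability. If $X^*\law X$, then also $\inf_{0<t\le1}X_k(t)/k\to\infty$ in probability. Then $X$ is dilute, which contradicts Proposition \ref{one}. \qed

\pf{Proof of Remark 1}
Lemmas \ref{comp} and \ref{test} do not use (\ref{A}). Let $X\in\cG(x,\nu)$, $c=\sup_jx_j<\infty$ and $B<\nu_0$. By these lemmas, the finite variable $\sup_t\{c+Bt+\beta(t)-X_0(t)\}$ stochastically dominates $\sum_{j\le N}E_j/(\nu_j-B)$ for every $N$. Hence $\sum_j1/(\nu_j-B)<\infty$, which proves the first assertion. For the second, apply the first to the conditional law of $X^*$ after time $1/t$, which belongs to $\cG(X(t)/t,x)$. \qed

\appendix
\bigskip
\noindent{\LARGE\bf Appendices}

\section{Computations for finite systems}

Let $\Delta(y)=\prod_{j<k}(y_k-y_j)$. The Harish-Chandra--Itzykson--Zuber formula \cite{IZ} states that
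\begin{equation}
\Psi_\nu(y):=\int e^{\Tr({\rm diag}(y)U{\rm diag}(\nu)U^*)}dU
=c_n\frac{\det[e^{\nu_jy_k}]}{\Delta(\nu)\Delta(y)},
\label{HC}
\end{equation}
where $dU$ is the Haar probability measure on the unitary group and $c_n>0$.

\pf{Proof of Lemma \ref{matrix}}
A bridge version of this representation is used in \cite[Lemma 4.28]{AH}. Give $U$ the density proportional to the integrand of $\Psi_\nu(x)$. By the Cameron--Martin formula, on $[0,t]$ the matrix process has density
\[
e^{-t|\nu|^2/2}\,\Psi_\nu(Z(t))/\Psi_\nu(x)
\]
with respect to ${\rm diag}(x)+W$. The eigenvalues of the latter form the Dyson model. By (\ref{HC}), $Z$ has the transition density (\ref{trans}), which gives (G1) and (G3). Property (G2), continuity in $(x,\nu)$ and (\ref{weyl}) follow from the representation.

The complex unit sphere has a $1/4$-net of at most $81^n$ points, and $\|W\|\le2\max|\langle e,We\rangle|$, with the maximum over the net. Each $\langle e,W(t)e\rangle$ is a standard Brownian motion, which hits $(A+Bt)/2$ with probability $e^{-AB/2}$. Since $2\cdot81^n\le e^{6n}$, (\ref{W1}) follows.

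Finally, $\lambda_{\min}$ is 1-Lipschitz in the Hilbert--Schmidt norm, and $\bE\lambda_{\min}(W(1))\sim-2\sqrt n$ (see \cite{AGZ}). Gaussian concentration gives (\ref{W2}). \qed

\pf{Proof of the equality in Lemma \ref{test}}
By translation and continuity we may take $x=0$ and the $\nu_j$ distinct. Fix $u>0$, and first let the initial points $x_j$ be distinct and close to $0$. By (\ref{surv}), the path $-u+Bt+\beta(t)$ avoids $Z$ with probability
\[
\frac{\cN((-u,x),(B,\nu))}{\cN(x,\nu)}=e^{uB}\big(e^{-uB}-\pi(B)\big).
\]
Here $\pi$ is the linear combination of the functions $\mu\mapsto e^{x_j\mu}$ which agrees with $e^{-u\mu}$ at all the points $\nu_j$. As $x\to0$, $\pi$ tends to the Lagrange interpolation polynomial, and the probability tends to
\[
1-\sum_je^{-u(\nu_j-B)}\prod_{l\ne j}\frac{\nu_l-B}{\nu_l-\nu_j}.
\]
This is the distribution function of $\sum_jE_j/(\nu_j-B)$ at $u$. \qed

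\section{Gaps between the drift coefficients}

We prove (\ref{cut}). Let $n(R)=\#\{j:|\nu_j|\le R\}$. By (\ref{A}), $\sum_mn(2^m)/2^m<\infty$. Hence $n(4R)\log R/R\to0$ along a sequence of powers of two. For large $R$ in this sequence, the points $B\in[R,2R]$ at distance at least one from every $\nu_j$ form a set of measure at least $R/2$. The average of $\delta(B)$ over this set is at most
\[
\frac{4n(4R)\log(6R)}R+\sum_{|\nu_j|>4R}\frac2{|\nu_j|},
\]
which tends to zero. The same argument applies to $[-2R,-R]$.

\begin{thebibliography}{99}

\bibitem{AH}
Aggarwal, A., Huang, J.: Strong characterization for the Airy line ensemble. arXiv:2308.11908

\bibitem{AGZ}
Anderson, G.W., Guionnet, A., Zeitouni, O.: An Introduction to Random Matrices. Cambridge University Press (2010)

\bibitem{AL}
Assiotis, T., Li, F.: Infinite-dimensional Dyson Brownian motion(s). arXiv:2609.26386

\bibitem{BBO}
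Biane, P., Bougerol, P., O'Connell, N.: Littelmann paths and Brownian paths. Duke Math. J. {\bf 130}, 127--167 (2005)

\bibitem{BL}
Brascamp, H.J., Lieb, E.H.: On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. {\bf 22}, 366--389 (1976)

\bibitem{CH}
Corwin, I., Hammond, A.: Brownian Gibbs property for Airy line ensembles. Invent. Math. {\bf 195}, 441--508 (2014)

\bibitem{DM}
Dimitrov, E., Matetski, K.: Characterization of Brownian Gibbsian line ensembles. arXiv:2002.00684

\bibitem{IZ}
Itzykson, C., Zuber, J.-B.: The planar approximation II. J. Math. Phys. {\bf 21}, 411--421 (1980)

\bibitem{JO}
Jones, L., O'Connell, N.: Weyl chambers, symmetric spaces and number variance saturation. ALEA {\bf 2}, 91--118 (2006)

\bibitem{K}
Katori, M.: Reciprocal time relation of noncolliding Brownian motion with drift. arXiv:1204.5629

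\bibitem{KT}
Katori, M., Tanemura, H.: Non-equilibrium dynamics of Dyson's model with an infinite number of particles. Commun. Math. Phys. {\bf 293}, 469--497 (2010)

\bibitem{M}
Mirsajjadi, Z.S.: Infinite-particle determinantal dynamics from Brownian motion on ${\rm GL}_N(\mathbb{C})$. arXiv:2609.35383

\bibitem{OT}
Osada, H., Tanemura, H.: Infinite-dimensional stochastic differential equations and tail $\sigma$-fields. Probab. Theory Relat. Fields {\bf 177}, 1137--1242 (2020)

\bibitem{P}
Pr\'ekopa, A.: On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) {\bf 34}, 335--343 (1973)

\bibitem{T}
Tsai, L.-C.: Infinite dimensional stochastic differential equations for Dyson's model. Probab. Theory Relat. Fields {\bf 166}, 801--850 (2016)

\end{thebibliography}
\end{document}
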